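# Optimal Bounded-Regret Sequential Learning using Prediction Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem, posed by Kutty and Sami, of learning exponential family distributions from the sequential reports of $N$ agents, of whom an unknown $n$ are honest and the rest adversarial. Their market-based algorithm has regret of order $(D/\alpha)\,n\log(N/n)$, where $D$ bounds the log-likelihood ratios and $\alpha$ comes from a variance assumption. We give an algorithm in the same model, and with the same order of running time, whose regret is $O(n\log(N/n)+nD)$. It needs no variance assumption, and we show that both terms are necessary. If forecasts may be mixtures, we remove $D$ altogether and attain the exact optimal tradeoff among honest sets, for every nondegenerate family and prior. Finally, we give a linear-time algorithm with bounded regret when only one outcome per item is revealed, a case that Kutty and Sami left open.

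## 1 Introduction

A prediction market pays each trader for the improvement she makes to the current forecast, and it limits her influence by her budget. These features suit learning problems in which advice arrives in sequence and most advisers may be fake identities. [Kutty and Sami, 2011] turned this observation into an algorithm. Each agent $i$ starts with a reputation $r_{i1}$ and a budget $B(r_{i1})$, where $B(r)=\log(1+e^r)$. Their main result (Theorem 7 there) bounds the regret, relative to a learner who knows the honest set $\mathcal H$, by

$$D\Big\{\sum_{i\in\mathcal H}\Big[2+\frac8\alpha+\frac{8}{3\alpha}B(-r_{i1})\Big]+\sum_{i\notin\mathcal H}\frac1\alpha B(r_{i1})\Big\}.\tag{1}$$

This bound does not grow with the number of items, but it rests on three assumptions. Log-likelihood ratios must be bounded by $D$. The variance of an honest agent's gain must be bounded by a multiple of its mean; this determines $\alpha\le1/8$, and is not proved there in general. And the true parameter of each item must be revealed.

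In this paper we determine the optimal form of (1) and address all three assumptions. Write $n=|\mathcal H|$ and

$$\Lambda=\Lambda(\mathcal H)=\sum_{i\in\mathcal H}B(-r_{i1})+\sum_{i\notin\mathcal H}B(r_{i1}).$$

Taking $r_{i1}=-\log N$ gives $\Lambda\le n\log(N+1)+1$. If $0<n<N$ is known, taking $r_{i1}=\log\frac n{N-n}$ gives $\Lambda\le n\log(eN/n)$. Our results are as follows.

- **The range enters additively.** In the setting of (1), without the variance assumption, we obtain regret at most $4\Lambda+n(4D+8)$ using two evaluations of the market's cost function per report (Theorem 4). This is optimal up to a universal constant (Theorems 5 and 6).
- **Mixture forecasts need no bound on the range.** For every family we obtain regret $\Lambda$ using one integral per report, or $2\Lambda$ using one evaluation of the cost function per report (Theorems 1 and 3). No algorithm can improve on $\Lambda(\mathcal H)$ for one honest set without exceeding it for another.
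- **One revealed outcome is enough.** For families with bounded statistics, a linear-time algorithm has regret at most $\Lambda$ times a factor independent of $N$ and of the number of items (Theorem 8).

Section 1.1 reviews related work, and Section 2 sets out the model. Section 3 constructs the mixture markets. Section 4 uses one of them to prove the main bound, and gives the lower bounds. Section 5 treats revealed outcomes, and Section 6 concludes. Proofs are in Appendix A, and notation is collected in Appendix B.

### 1.1 Related Work

The model, the budget function and the logistic influence function are from [Kutty and Sami, 2011]. [Abernethy et al., 2014] develop exponential family markets further, and show that informed budget-limited traders profit while malicious ones have limited impact. We know of no later improvement of (1) by an efficient algorithm. [Babichenko and Garber, 2018] and [Neyman and Roughgarden, 2022] learn to aggregate forecasts in other models, with regret that grows with the horizon.

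The strongest competing bound comes from the standard Bayesian mixture [Cesa-Bianchi and Lugosi, 2006], run with one expert for each possible honest set. It has regret $\Lambda$ under either kind of feedback. However, it maintains $2^N$ weights, and its forecasts generally leave the prescribed family. Thus the value $\Lambda$ is not itself new. What we add is that $N$ reputations suffice to attain it, together with the exact order of the extra cost of staying in the conjugate family.

Our first market moves the forecast by convex combinations, as does the influence limiter of [Resnick and Sami, 2007]. Its accounting uses the correspondence between Kelly betting and Bayes' rule [Beygelzimer et al., 2012]. Our second market tempers the likelihood, a familiar device in density estimation [Zhang, 2006]. The fact that an attack cannot lower an honest agent's expected gain is the substitutes property of Kutty and Sami (their Lemma 6). In our second market the state depends on the revealed parameter, so we need a version with a correction term. [Resnick and Sami, 2008] showed that resisting many fake identities forces a logarithmic loss of information from an honest rater. Our Theorem 5 is an exact statement of this kind, proved by the usual redundancy–capacity argument [Merhav and Feder, 1998].

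## 2 Model

Let $\mathcal F$ be an exponential family with densities $p_\beta(x)=e^{\beta\cdot\phi(x)-\psi(\beta)}$. Let $\mathcal F^*$ be its conjugate family, with densities

$$P_b(\beta)=e^{b\cdot(\beta,-\psi(\beta))-\psi^*(b)}$$

on the parameter set. The prior is $P_{b_0}$. Observing $x$ changes the state $b$ to $b+v(x)$, where $v(x)=(\phi(x),1)$. The cost function $\psi^*$ is taken to be finite at every state reachable in this way. Let $f_b(x)=\int p_\beta(x)P_b(\beta)\,d\beta$ be the predictive density. The *gain* of a report $x$ at state $b$ is

$$G(b,x,\beta)=\log\frac{P_{b+v(x)}(\beta)}{P_b(\beta)}=\log\frac{p_\beta(x)}{f_b(x)}.\tag{2}$$

The family has *range $D$* if $|\log(p_\beta(x)/p_{\beta'}(x))|\le D$ for all $x,\beta,\beta'$. In that case $|G|\le D$. The constant $D$ in (1) has this property.

**Agents and data** There are $M$ items, with independent parameters $\beta_k\sim P_{b_0}$. On item $k$, some $n_k\ge0$ honest agents report independent samples from $p_{\beta_k}$. These agents and their order are arbitrary, fixed in advance, and unknown to the learner.

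**Attack strategies** The other identities may insert reports before, between and after the honest ones. The timing and content of these reports may depend on everything that happened on earlier items, on the honest reports already made on this item, and on independent randomness. We discard repeated reports by one identity on one item.

When the item is understood, we write its reports as $x_1,\dots,x_\ell$ and its vector of honest data as $\mathbf x$. We identify a position $j$ with the agent who occupies it.

**Learning algorithms** After seeing the reports, the learner issues a forecast $Q_k$. In the *revealed parameter* model, $Q_k$ is a distribution over parameters, and $\beta_k$ is then revealed. In the *revealed data* model, $Q_k$ is a distribution over outcomes, and only a fresh sample $X_k\sim p_{\beta_k}$ is revealed. An algorithm is *proper* if its forecasts lie in $\mathcal F^*$ or $\mathcal F$ respectively, as Kutty and Sami require.

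**Regret** The omniscient learner uses only the honest reports. Its states are $b^O_j=b_0+\sum_{l\le j,\,l\in\mathcal H}v(x_l)$, and its gains are $G^O_j=G(b^O_{j-1},x_j,\beta)$ for $j\in\mathcal H$. In the revealed parameter model it forecasts $\pi_k=P_{b^O_\ell}$, which is the conditional law of $\beta_k$ given all the reports. In the revealed data model it forecasts the member $\pi_k$ of $\mathcal F$ under which $\phi$ has mean $E[\phi(X_k)\mid\mathbf x]$. We write $K$ for the KL-divergence.

**Definition 1** *The **regret** $\mathrm{Reg}(\mathcal H)$ is the supremum of $\sum_{k=1}^M E\,K(\pi_k\|Q_k)$ over $M$, the schedules of honest reports, and the attack strategies.*

This is the expected shortfall in total log score. In the revealed data model we consider only proper algorithms, for which this holds because their log score is affine in $\phi(X_k)$.

## 3 Mixture Markets

This section and the next use the revealed parameter model. Each agent has a reputation $r_i$ and an influence $y_i=e^{r_i}/(1+e^{r_i})$, and we put $\bar y_i=1-y_i$. All our upper bounds use the potential

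$$\Psi=\sum_{i\in\mathcal H}B(-r_i)+\sum_{i\notin\mathcal H}B(r_i)=\sum_iB(r_i)-\sum_{i\in\mathcal H}r_i.\tag{3}$$

It is nonnegative and starts at $\Lambda$. We write $\Psi'$ for its value after the update on an item.

### 3.1 The Exact Market

Start each item at $R_0=P_{b_0}$. On report $j$, set

$$L_j(\beta)=\frac{p_\beta(x_j)}{\int p_{\beta'}(x_j)R_{j-1}(\beta')\,d\beta'},\qquad R_j(\beta)=R_{j-1}(\beta)\,\big(\bar y_j+y_jL_j(\beta)\big).$$

Each $R_j$ is a probability density, and the forecast is $R_\ell$. When $\beta$ is revealed, add $\log L_j(\beta)$ to $r_j$.

**Theorem 1** *For every family and prior, the exact market has $\mathrm{Reg}(\mathcal H)\le\Lambda(\mathcal H)$.*

For Bernoulli data, $R_j$ is a Beta density times a polynomial of degree at most $j$, so an item takes $O(\ell^2)$ arithmetic operations. In high dimension the integrals may be expensive. The next market avoids them.

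### 3.2 The Sampled Market

The *sampled market* forecasts

$$Q=\sum_{z\in\{0,1\}^\ell}W(z)\,P_{b_0+\sum_jz_jv(x_j)},\qquad W(z)=\prod_jy_j^{z_j}\bar y_j^{\,1-z_j}.$$

This mixture is held implicitly. To sample from it, keep each report with probability $y_j$ and draw from the resulting posterior. The algorithm never evaluates its density.

When $\beta$ is revealed, the market replays the reports from state $b_0$. For $j=1,\dots,\ell$:

1. Compute $G_j=G(b_{j-1},x_j,\beta)$, and add $G_j/2$ to $r_j$.
2. Draw a bit $z_j$, equal to $1$ with probability $y_je^{G_j/2}/(\bar y_j+y_je^{G_j/2})$. This is the agent's *new* influence; $y_j$ always denotes the old one.
3. Set $b_j=b_{j-1}+z_jv(x_j)$.

The bits carry information about $\beta$. Attackers can therefore leak information into the market merely by guessing, and this can reduce the gains of later honest agents. The factor $1/2$ in step 1 makes the potential pay for the leak.

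**Lemma 2** *Fix an item, condition on the past, and let $\delta=E[\Psi-\Psi']$ for the sampled market. Then:*

*(i) $E\,K(\pi\|Q)\le2\delta$.*

*(ii) If the family has finite range, then for every set $U$ of honest reporters fixed at the start of the item,*
$$E\sum_{j\in U}G^O_j\le E\sum_{j\in U}G_j+2\delta.$$

*(iii) $E\,e^{-G_j}=1$ for every honest reporter $j$.*

Summing part (i) over the items gives the following theorem.

**Theorem 3** *For every family and prior, the sampled market has $\mathrm{Reg}(\mathcal H)\le2\Lambda(\mathcal H)$.*

## 4 Seat-limited Markets

We now require forecasts in $\mathcal F^*$. The algorithm behind (1) divides every gain by $D$ so that no budget is overdrawn, which slows the growth of every honest reputation by a factor $D$. We instead let reputations grow in the sampled market, where no such scaling is needed. An agent pays for her worst-case loss only when she is admitted to a second market, which produces the forecast.

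### 4.1 Architecture

Let $T=(D+3\log2)/2$. The algorithm maintains a set $S$ of *seated* agents, initially empty. On each item it takes three steps.

- **Admission.** Every unseated agent with $r_i\ge T$ is seated. Her reputation is reset to $0$, and she receives a separate deposit of $\log2$.
- **Forecast.** Put $b^S_j=b_0+\sum_{l\le j,\,l\in S}v(x_l)$, and forecast $P_{b^S_\ell}$.
- **Scoring.** When $\beta$ is revealed, update the reputations of all reporters, seated or not, as in the sampled market. Add $G^S_j=G(b^S_{j-1},x_j,\beta)$ to the deposit of each seated reporter. An agent whose deposit is now at most $0$ loses her seat, and that deposit is discarded.

Each report needs at most two evaluations of $\psi^*$.

### 4.2 Proving a Regret Bound

**Theorem 4** *For every family of range $D$, every prior and all initial reputations, the seat-limited market is proper and satisfies*

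$$\mathrm{Reg}(\mathcal H)\le\sum_{i\in\mathcal H}\big[4D+8+4B(-r_{i1})\big]+\sum_{i\notin\mathcal H}2B(r_{i1}).$$

The proof separates two sources of regret. An unseated honest agent wastes information, and Lemma 2(ii) charges this to the growth of her reputation. A seated attacker does damage at most $D+\log2$ per seat, and resetting her reputation lowers the potential by enough to pay for it.

Since $\alpha\le1/8$, each coefficient in Theorem 4 is at most the corresponding coefficient in (1) whenever $D\ge1/4$. For example, if $D$ is of order $\log N$, the bound improves from order $n\log^2N$ to order $n\log N$.

### 4.3 Lower Bounds

The following bounds hold for randomized algorithms with unlimited computation. A prior is *nondegenerate* if a sample $x\sim p_\beta$ is not independent of $\beta$.

**Theorem 5** *For every family and every nondegenerate prior, every algorithm in the revealed parameter model satisfies*

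$$\sum_{\mathcal H\subseteq\{1,\dots,N\}}e^{-\mathrm{Reg}(\mathcal H)}\le1.$$

*In particular, $\max_{|\mathcal H|=n}\mathrm{Reg}(\mathcal H)\ge\log\binom Nn$. The same holds in the revealed data model for categorical data with a Dirichlet prior. In both cases, schedules with $n_k\le1$ suffice.*

The numbers $e^{-\Lambda(\mathcal H)}$ sum to exactly $1$. Hence no algorithm can beat Theorem 1 on one honest set while matching it on all the others.

**Theorem 6** *There is a universal constant $\epsilon>0$ with the following property. For every integer $d\ge1$ there are a family of range $D=2d$ and a nondegenerate prior for which, whenever $n\le N/2$, every proper algorithm in the revealed parameter model has*
$$\max_{|\mathcal H|=n}\mathrm{Reg}(\mathcal H)\ge\epsilon nD.$$

Thus, for $D\ge2$ and $1\le n\le N/2$, the optimal regret of proper algorithms, in the worst case over families of range $D$, is

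$$\Theta\big(n\log(N/n)+nD\big).$$

## 5 Learning from Revealed Data

When $\beta$ is hidden, the gain (2) cannot be computed. We replace it by a score built from squared distances, using the linearity of conjugate posterior means.

Assume that $|\phi(x)|\le1$ in Euclidean norm. The parameter now ranges over the whole natural parameter space. Let $C$ be the closed convex hull of the support of $\phi$, and discard reports with $\phi(x)\notin C$. Let $b_0=(c_0\mu_0,c_0)$, where $c_0>0$ and $\mu_0$ is in the relative interior of $C$. We use the following fact [Diaconis and Ylvisaker, 1979, Theorem 2]: given $h$ honest samples, the conditional mean of $\phi(X)$ is

$$\mu_h=\frac{c_0\mu_0+\text{(sum of their statistics)}}{c_h},\qquad c_h=c_0+h.\tag{4}$$

We restrict the regret to schedules with $c_{\min}\le c_0+n_k\le m$ for all $k$, where $m\ge\max\{1,2c_0\}$ is known. The choice $c_{\min}=c_0$ is always valid. Define

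$$\sigma^2=E\big|\phi(X)-E[\phi(X)\mid\beta]\big|^2\in(0,1],\qquad\tau=\frac{\sigma^2}{2m},\qquad\lambda=\frac\tau{128}.$$

The omniscient learner's mean always lies in $C_m=\frac{c_0}m\mu_0+(1-\frac{c_0}m)C$. This is a compact convex subset of the relative interior of $C$, where the mean parametrization of $\mathcal F$ is smooth. So there is a finite $\kappa$ such that members of $\mathcal F$ with means $\mu,\mu'\in C_m$ have KL-divergence at most $\kappa|\mu-\mu'|^2$. It depends only on the family, the prior and $m$.

**Scores** Write $\xi_j=\phi(x_j)$ and $\xi=\phi(X)$. Starting from $w_0=c_0$ and $a_0=\mu_0$, form the weighted means

$$w_j=w_{j-1}+y_j,\qquad a_j=a_{j-1}+\frac{y_j}{w_j}(\xi_j-a_{j-1}).$$

When $X$ is revealed, report $j$ receives the score

$$s_j=\frac{w_{j-1}}{w_j}|\xi_j-a_{j-1}|^2-|\xi_j-\xi|^2+|\xi-a_\ell|^2-\tau.$$

**Lemma 7** *Fix an item and condition on the past. Put $u_j=\mathbf 1\{j\in\mathcal H\}-y_j$, $\mu=\mu_{n_k}$ and $c=c_{n_k}$. Under every attack,*

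$$E\sum_ju_js_j\ \ge\ c\,E|\mu-a_\ell|^2+\tau\,E\sum_j|u_j|.$$

The first term on the right pays for the forecast error. The second pays for the noise in the scores, which allows a constant step size.

**The general algorithm** Forecast the member of $\mathcal F$ whose mean is the Euclidean projection of $a_\ell$ onto $C_m$. Then add $\lambda s_j$ to $r_j$.

**The categorical algorithm** For $d\ge2$ outcomes, with $\phi(x)$ the indicator vector of $x$, we can also remove $\kappa$. The prior is Dirichlet; let $\rho=c_0\min_o\mu_0(o)$ be its least parameter. Forecast the $q\in C_m$ that maximizes $\sum_oa_\ell(o)\log q(o)$. Then add $\frac12[\lambda s_j+\log(1+\gamma t_j)]$ to $r_j$, where

$$t_j=\frac{\mathbf 1\{x_j=X\}-a_\ell(X)}{q(X)},\qquad\gamma=\frac1m\min\Big\{\frac\rho8,\ \frac{\sigma^2}{92\sqrt d}\Big\}.$$

Both algorithms are proper. They use $O(1)$ vector operations per report and one projection per item.

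**Theorem 8** *In the revealed data model, the general and categorical algorithms satisfy, respectively,*

$$\mathrm{Reg}(\mathcal H)\le\frac{256\,\kappa}{\sigma^2}\cdot\frac m{c_{\min}}\,\Lambda(\mathcal H)\qquad\text{and}\qquad\mathrm{Reg}(\mathcal H)\le\max\Big\{\frac{32}\rho,\frac{368\sqrt d}{\sigma^2}\Big\}\cdot\frac m{c_{\min}}\,\Lambda(\mathcal H).$$

For a fixed Dirichlet prior, the regret is therefore $O(n\log N)$ when the number of honest reports per item is known to within a constant factor. It is $O(n^2\log N)$ for arbitrary schedules when $n$ is known. By Theorem 5, the factor $\Lambda$ is unavoidable even when $n_k\le1$.

## 6 Conclusion and Future Work

When parameters are revealed, the cost of not knowing the honest set is exactly its description length $\Lambda$, and one reputation per agent is enough to attain it. A bound on the range matters only if forecasts must stay in the conjugate family, and its cost is then additive. Bounded regret is also attainable in linear time from outcomes alone.

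Some questions remain in the revealed data model. We do not know whether an efficient algorithm can avoid the factor $m/c_{\min}$, and Theorem 8 does not cover unbounded statistics. All our results also assume that the prior is correct.

## A Proofs of theorems

In arguments about a single item, we condition on the past and on the attacker's randomness. The influences are then constants, and everything that precedes an honest report is a function of the earlier honest reports. We repeatedly use Gibbs' inequality: for probability densities $p$ and $q$, the variable $\log(p/q)$ has an integrable negative part and a nonnegative mean under $p$.

### A.1 Proofs for Section 3

The honest data have density $p(\mathbf x)=\prod_{j\in\mathcal H}f_{b^O_{j-1}}(x_j)$, and Bayes' rule gives

$$P_{b_0}(\beta)\prod_{j\in\mathcal H}p_\beta(x_j)=p(\mathbf x)\,\pi(\beta).\tag{5}$$

Also, if $y$ is the influence at reputation $r$, then

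$$B(r+g)-B(r)=\log(\bar y+ye^g).\tag{6}$$

**Proof of Theorem 1:** Let $q(\mathbf x)=\prod_{j\in\mathcal H}\int p_{\beta'}(x_j)R_{j-1}(\beta')\,d\beta'$. Each factor is a density in $x_j$ determined by the earlier honest reports, so $q$ is a probability density. By (3), (6) and (5),

$$\Psi-\Psi'=\sum_{j\in\mathcal H}\log L_j(\beta)-\log\frac{R_\ell(\beta)}{P_{b_0}(\beta)}=\log\frac{\pi(\beta)}{R_\ell(\beta)}+\log\frac{p(\mathbf x)}{q(\mathbf x)}.$$

Hence $E[\Psi-\Psi']\ge E\,K(\pi\|R_\ell)$. Sum over the items, and use that the potential starts at $\Lambda$ and stays nonnegative. ■

**Proof of Lemma 2:** For a set $U$ of honest reporters, define

$$J=\sum_j\Big[\frac{z_jG_j}2-\log(\bar y_j+y_je^{G_j/2})\Big],\qquad F=\log\frac{\pi(\beta)}{P_{b_\ell}(\beta)},$$

$$A_U=\sum_{j\in U}(G_j-G^O_j)=\sum_{j\in U}\log\frac{f_{b^O_{j-1}}(x_j)}{f_{b_{j-1}}(x_j)}.$$

We write $A_{\mathcal H}$ when $U$ contains all the honest reporters. Gains telescope by (2), so $F=\sum_{j\in\mathcal H}G^O_j-\sum_jz_jG_j$. By (3) and (6),

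$$2(\Psi-\Psi')=\sum_{j\in\mathcal H}G_j-\sum_jz_jG_j+2J=A_{\mathcal H}+F+2J.\tag{7}$$

Given $\mathbf x$ and $\beta$, the bits $z$ have probability $W(z)e^J$. The true joint density of $(\mathbf x,z,\beta)$ is therefore

$$\mathbf p=p(\mathbf x)\,\pi(\beta)\,W(z)\,e^J.$$

We compare it with the following process, which generates the reports in order without reference to $\beta$. Attack reports follow the attack strategy. An honest report is drawn from $f_{b_{j-1}}$ if $j\in U$, and from $f_{b^O_{j-1}}$ otherwise. After every report, $z_j$ is set to $1$ with probability $y_j$, and $b_j=b_{j-1}+z_jv(x_j)$. The process is well defined because attacks do not depend on future honest data. It gives $(\mathbf x,z)$ the probability density

$$q_U=p(\mathbf x)\,W(z)\,e^{-A_U}.$$

We may finish the process by drawing $\beta$ from either $\pi$ or $P_{b_\ell}$. Thus $q_U\pi$ and $q_UP_{b_\ell}$ are both probability densities, and

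$$A_U+J=\log\frac{\mathbf p}{q_U\pi},\qquad A_U+J+F=\log\frac{\mathbf p}{q_UP_{b_\ell}}.\tag{8}$$

Gibbs' inequality applies to both expressions for every $U$, including $U=\emptyset$.

(i) Summing over $z$ turns $\mathbf p$ into $p(\mathbf x)\pi(\beta)$, and turns $q_\emptyset P_{b_\ell}$ into $p(\mathbf x)Q(\beta)$. Marginalization does not increase KL-divergence, so $E[J+F]\ge E\,K(\pi\|Q)$. By (7) and (8),
$$2\delta=E[A_{\mathcal H}+J]+E[J+F]\ge E\,K(\pi\|Q).$$

(ii) Grouping (7) differently gives $2\delta=E[A_{\mathcal H}+J+F]+EJ\ge EJ$. By (8), $EA_U\ge-EJ\ge-2\delta$.

(iii) The bits before position $j$ depend only on $\beta$, the earlier reports and the learner's coins. Given all of these, an honest $x_j$ has density $p_\beta$. So the conditional mean of $e^{-G_j}=f_{b_{j-1}}(x_j)/p_\beta(x_j)$ is $1$. ■

### A.2 Proofs for Section 4

**Proof of Theorem 4:** Fix $M$, a schedule and an attack. Let $S_k$ be the seated set on item $k$; it is determined before that item's reports. Let $G_{ik}$ and $G^S_{ik}$ be the gains of agent $i$ in the two markets, taken to be $0$ when she does not take part. Let $\delta_k$ be the expected decrease of $\Psi$ in the scoring step of item $k$.

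*Step 1: one item.* The shortfall in log score is $\sum_{j\in\mathcal H}G^O_j-\sum_{j\in S_k}G^S_j$. For a seated honest reporter,

$$G^S_j-G^O_j=\log\frac{f_{b^O_{j-1}}(x_j)}{f_{b^S_{j-1}}(x_j)}.$$

Given the earlier reports, $x_j$ has density $f_{b^O_{j-1}}$, so this difference has nonnegative mean. Apply Lemma 2(ii) to the unseated honest reporters, and sum over the items. The regret is at most

$$\sum_{i\in\mathcal H}E\sum_{k:\,i\notin S_k}G_{ik}\ +\ 2\sum_k\delta_k\ -\ \sum_{i\notin\mathcal H}E\sum_{k:\,i\in S_k}G^S_{ik}.\tag{9}$$

*Step 2: attackers' seats.* Let $Y$ be the total number of seats given to attackers. A deposit starts at $\log2$ and never falls below $-D$. Hence the last term of (9), including its sign, is at most $(D+\log2)\,EY$.

*Step 3: honest seats.* Fix $i\in\mathcal H$. Let $Y_i$ be the number of seats she receives and $Z_i$ the number she loses; both are at most $M$. As in Lemma 2(iii), $e^{-G^S_{ik}}$ has conditional mean $1$ given the past. During any one seat, the running product of these variables is a nonnegative martingale starting at $1$. The seat is lost only if this product reaches $2$, which by the maximal inequality has conditional probability at most $1/2$. So $EZ_i\le EY_i/2$. Since $Y_i\le1+Z_i$, we get

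$$EY_i\le2,\qquad EZ_i\le1.$$

*Step 4: unseated honest agents.* Split the items on which $i$ is unseated into maximal runs. Each run starts at item 1 or just after a lost seat, so there are at most $1+Z_i$ runs. Her reputation is below $T$ at the start of every item in a run, and is therefore at most $T+D/2$ at the end of the run. It is not reset during the run. So a run starting at reputation $r$ has total gain at most $2T+D+(-2r)^+$.

If the run starts at item 1, then $(-2r)^+\le2B(-r_{i1})$. Otherwise $r$ is her reputation at the end of a seat. By Lemma 2(iii), $e^{-2r_i}$ is a martingale during a seat, and it starts at $1$. Since $g^+\le e^{g-1}$ for all real $g$, optional stopping shows that each seat contributes at most $1/e$ in conditional expectation. Using Step 3,

$$E\sum_{k:\,i\notin S_k}G_{ik}\le2(2T+D)+2B(-r_{i1})+\frac2e.$$

*Step 5: the potential.* Seating an honest agent raises $\Psi$ by at most $B(0)=\log2$. Seating an attacker lowers it by at least $B(T)-B(0)\ge T-\log2$. The final potential is nonnegative, so

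$$\sum_k\delta_k\le\Lambda+2n\log2-(T-\log2)\,EY.$$

Substitute Steps 2, 4 and 5 into (9). The terms in $EY$ cancel because $2(T-\log2)=D+\log2$. What remains is

$$2\Lambda+2\sum_{i\in\mathcal H}B(-r_{i1})+n\Big(4D+10\log2+\frac2e\Big).$$

Since $10\log2+2/e<8$, the theorem follows. ■

**Proof of Theorem 5:** Let $\Sigma=\sum_{\mathcal H}e^{-\mathrm{Reg}(\mathcal H)}$, which we may assume is positive. Draw $\mathcal H$ with probability $e^{-\mathrm{Reg}(\mathcal H)}/\Sigma$. The entropy of $\mathcal H$ is then $E\,\mathrm{Reg}(\mathcal H)+\log\Sigma$.

Give each item a single reporter, cycling through the agents. If she is an attacker, she reports an independent draw from $f_{b_0}$. Whether or not she is honest, her report $x^{(k)}$ has density $f_{b_0}$, independently of $\mathcal H$ and of the earlier items.

Let $\mathcal D_k$ list the pairs $(x^{(l)},\beta_l)$ for $l\le k$. The forecast $Q_k$ depends only on $\mathcal D_{k-1}$, $x^{(k)}$ and independent coins, whereas $\pi_k$ is the law of $\beta_k$ given these and $\mathcal H$. Writing $I$ for mutual information, we have

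$$E\,K(\pi_k\|Q_k)\ge I(\mathcal H;\beta_k\mid\mathcal D_{k-1},x^{(k)})=I(\mathcal H;x^{(k)},\beta_k\mid\mathcal D_{k-1}).$$

By the chain rule, $E\,\mathrm{Reg}(\mathcal H)\ge I(\mathcal H;\mathcal D_M)$ for every $M$.

Given $\mathcal H$, the pairs belonging to one agent are independent draws from the joint law of $(x,\beta)$ if she is honest, and from the product of its marginals otherwise. These laws differ, so the law of large numbers recovers $\mathcal H$ with error probability tending to $0$. By Fano's inequality, $I(\mathcal H;\mathcal D_M)$ tends to the entropy of $\mathcal H$. Hence $\log\Sigma\le0$.

For categorical data in the revealed data model, $\pi_k$ is the conditional law of $X_k$, and an honest report is not independent of $X_k$ by (4). The same proof applies with $X_k$ in place of $\beta_k$. ■

**Proof of Theorem 6:** Take $x\in\{-1,1\}^d$, $\phi(x)=x/\sqrt d$, and $\beta=\sqrt d\,\theta$ with $\theta\in[-1,1]^d$. Then

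$$p_\beta(x)=\prod_{o=1}^d\frac{e^{\theta(o)x(o)}}{2\cosh\theta(o)},$$

and this family has range $2d$. With Lebesgue reference measure, every member of $\mathcal F^*$ is a product distribution over the coordinates of $\theta$.

Take $b_0=(0,1)$. Let $g$ be the prior of one coordinate, and let $g_\pm$ be its posterior after observing $\pm1$. For every density $q$, the quantity $\frac12[K(g_\pm\|q)+K(g\|q)]$ is at least the Jensen–Shannon divergence between $g_\pm$ and $g$. This divergence is positive, is the same for both signs, and does not depend on $d$. Call it $2\epsilon$.

Form $n$ disjoint pairs of agents, and choose one honest member of each pair by an independent fair coin. On item $k\le n$, only the first member of pair $k$ reports, drawing independently from $f_{b_0}$ if she is an attacker. The $k$th coin is independent of her report and of the earlier items. So, given everything the learner has seen, $\pi_k$ is equally likely to be $\prod_og_{x(o)}$ or $\prod_og$. KL-divergence between product distributions is additive, so each of these $n$ items contributes expected regret at least $2\epsilon d=\epsilon D$. ■

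### A.3 Proofs for Section 5

**Proof of Lemma 7:** Put $\Delta=E|\mu-a_\ell|^2$ and $V=\sum_{j\in\mathcal H}\bar y_j$, where the sum is over the honest reporters.

*Step 1: second moments.* Let $\theta=E[\xi\mid\beta]$ and $e_h=E|\theta-\mu_h|^2$. Let $\xi'$ be the statistic of an $(h+1)$st sample. By (4),

$$\theta-\mu_{h+1}=(\theta-\mu_h)-\frac{\xi'-\mu_h}{c_{h+1}}.$$

The left side has conditional mean zero given the samples, so it is orthogonal to $\xi'-\mu_h$. This gives $e_h=(\sigma^2+e_h)/c_{h+1}$, that is, $e_h=\sigma^2/c_h$. Consequently, for any bounded function $g$ of the first $h$ samples,

$$E|\xi'-g|^2=\sigma^2\Big(1+\frac1{c_h}\Big)+E|\mu_h-g|^2.\tag{10}$$

In particular, $E|\xi-\mu_0|^2=\sigma^2(1+1/c_0)$ and $E|\xi-a_\ell|^2=\sigma^2(1+1/c)+\Delta$.

*Step 2: the weighted sum of all scores.* The variance decomposition for the weighted mean $a_j$ reads

$$w_{j-1}|a_{j-1}-\xi|^2+y_j|\xi_j-\xi|^2=w_j|a_j-\xi|^2+\frac{w_{j-1}y_j}{w_j}|\xi_j-a_{j-1}|^2.$$

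Summing over $j$ and using $\sum_jy_j=w_\ell-c_0$, we obtain

$$\sum_jy_j(s_j+\tau)=c_0|\xi-\mu_0|^2-c_0|\xi-a_\ell|^2.$$

By Step 1, the expectation of this sum is $\sigma^2n_k/c-c_0\Delta$.

*Step 3: honest scores.* Let $\tilde c_h$ be $c_0$ plus the influences of the first $h$ honest reporters. Suppose the $h$th honest reporter is at position $j$. Then $w_{j-1}\ge\tilde c_{h-1}$, so $w_{j-1}/w_j\ge\tilde c_{h-1}/\tilde c_h$. Also, $a_{j-1}$ is a function of the first $h-1$ honest reports, so (10) gives $E|\xi_j-a_{j-1}|^2\ge\sigma^2c_h/c_{h-1}$. Finally, $E|\xi_j-\xi|^2=2\sigma^2$. Therefore

$$E[s_j+\tau]\ge\sigma^2\Big(\frac{\tilde c_{h-1}c_h}{\tilde c_hc_{h-1}}-1\Big)+\frac{\sigma^2}c+\Delta.$$

By the inequality $g-1\ge\log g$, the terms in parentheses sum over $h$ to at least

$$\log\frac c{\tilde c_{n_k}}=\log\frac c{c-V}\ge\frac Vc\ge\frac Vm.$$

Hence $E\sum_{j\in\mathcal H}(s_j+\tau)\ge2\tau V+\sigma^2n_k/c+n_k\Delta$.

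Subtracting the result of Step 2 gives $E\sum_ju_j(s_j+\tau)\ge2\tau V+c\Delta$. The lemma follows because $2V-\sum_ju_j=\sum_j|u_j|$. ■

**Proof of Theorem 8:** We keep the notation of the previous proof.

*The general algorithm.* We have $B''=y\bar y$ and $|(\log B'')'|\le1$. Taylor's theorem therefore gives
$$B(r+g)\le B(r)+yg+y\bar yg^2\qquad\text{for }|g|\le\log2.$$
Now $|s_j|\le8$, $8\lambda\le1/32$ and $y_j\bar y_j\le|u_j|$. So the potential $\Psi'$ obtained by adding $\lambda s_j$ to each $r_j$ satisfies

$$\Psi-\Psi'\ge\lambda\sum_ju_js_j-64\lambda^2\sum_j|u_j|.$$

Since $64\lambda=\tau/2$, Lemma 7 yields

$$E[\Psi-\Psi']\ge\lambda c\Delta+\frac{\tau^2}{256}V.\tag{11}$$

Because $\mu\in C_m$, projecting $a_\ell$ onto $C_m$ does not increase its distance to $\mu$. The regret on the item is thus at most $\kappa\Delta$. Summing (11) over the items bounds the total regret by $\kappa\Lambda/(\lambda c_{\min})$, which is the first claim.

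*The categorical algorithm.* Write $a=a_\ell$ and $\chi^2=\sum_o(\mu(o)-q(o))^2/q(o)$, and recall that $K(\mu\|q)\le\chi^2$. Here $C_m$ consists of the distributions with $q(o)\ge c_0\mu_0(o)/m$ for all $o$.

The Lagrange conditions give $q(o)=\max\{c_0\mu_0(o)/m,\ \zeta a(o)\}$ for some $\zeta>0$. Summing over $o$ shows that $\zeta\ge1-c_0/m\ge1/2$. Hence $a(o)/q(o)\le2$ and $t_j\ge-2$. As $\gamma\le1/8$, we have $1+\gamma t_j\ge1/2$.

First-order optimality of $q$ in the direction of $\mu$ gives $\sum_oa(o)\mu(o)/q(o)\le1$. The definitions of $\mu$ and $a$ give $\sum_ju_j(\xi_j-a)=c(\mu-a)$. Since $X$ has law $\mu$ given $\mathbf x$,

$$E\Big[\sum_ju_jt_j\ \Big|\ \mathbf x\Big]=c\sum_o\frac{\mu(o)(\mu(o)-a(o))}{q(o)}\ge c\chi^2.\tag{12}$$

Next we bound the second moments for honest reporters. We have $t_j^2\le4+\mathbf 1\{x_j=X\}/q(X)^2$. Put $o=x_j$ and use $\mu(o)^2\le2q(o)^2+2(\mu(o)-q(o))^2$ to get

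$$E[t_j^2\mid\mathbf x]\le4+\frac{\mu(o)}{q(o)^2}\le4+\frac2{\mu(o)}+\frac{2(\mu(o)-q(o))^2}{\mu(o)\,q(o)^2}.$$

At most $c\mu(o)$ honest reports equal $o$, and $q(o)\ge\rho/m$. So the last terms sum over the honest reporters to at most $2c(m/\rho)\chi^2$.

For the middle term, condition on the other honest reports. Let $\omega_o$ be the resulting Dirichlet parameters, which sum to $c-1$. The conditional mean of $1/\mu(x_j)$ is

$$\sum_o\frac{\omega_o}{c-1}\cdot\frac c{\omega_o+1}\le d,$$

because $\omega_o\le c-1$ makes each summand at most $1$. Since $4+2d\le4d$, we conclude that

$$E\sum_{j\in\mathcal H}\bar y_jt_j^2\le4dV+\frac{2cm}\rho E\chi^2.\tag{13}$$

Let $\Psi''$ be the potential obtained by adding $\log(1+\gamma t_j)$ to each $r_j$. By (6), an attacker's term changes by $\log(1+y_j\gamma t_j)\le-\gamma u_jt_j$. An honest agent's term changes by

$$\log\Big(1-\frac{\bar y_j\gamma t_j}{1+\gamma t_j}\Big)\le-\frac{\bar y_j\gamma t_j}{1+\gamma t_j}\le-\gamma u_jt_j+2\gamma^2\bar y_jt_j^2.$$

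Combining these with (12), (13) and $\gamma\le\rho/(8m)$ gives

$$E[\Psi-\Psi'']\ge\frac\gamma2\,c\,E\chi^2-8d\gamma^2V.\tag{14}$$

Since $\gamma\le\tau/(46\sqrt d)$, we have $8d\gamma^2\le\tau^2/256$. The algorithm applies the average of the two updates, and $\Psi$ is convex in the reputations. By (11) and (14), its potential therefore falls in expectation by at least $\frac\gamma4c\,E\chi^2$. Summing over the items bounds the regret by $4\Lambda/(\gamma c_{\min})$, which is the second claim. ■

## B Notation

| Symbol | Meaning |
|---|---|
| $N,\ n,\ n_k$ | numbers of agents, honest agents, and honest reports on item $k$ |
| $p_\beta,\ P_b,\ f_b$ | data density, conjugate density, predictive density |
| $\pi_k,\ Q_k$ | omniscient forecast and learner's forecast |
| $D$ | bound on log-likelihood ratios |
| $r_i,\ y_i,\ B(r_i)$ | reputation, influence, budget |
| $\Psi,\ \Lambda$ | potential and its initial value |
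| $G^O_j,\ G_j,\ G^S_j$ | gains in the omniscient, sampled and seat-limited markets |
| $S,\ T$ | seated set and admission threshold |
| $c_{\min},\ m$ | lower and upper bounds on $c_0+n_k$ |
| $a_j,\ s_j,\ t_j$ | running mean and scores in the revealed data model |
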